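# Decentralized Online Nonconvex Programming on Grids: The Critical Dimension Is Two

Claude

*Autonomous unpublished manuscript*

Abstract— **A team of agents on a $d$-dimensional grid faces a sequence of $T$ pairwise Lipschitz costs, fixed in advance and not necessarily convex. Each agent observes past costs and decisions within distance $r$. For convex costs on a chain, Raginsky, Kiarashi and Willett obtained regret $O(\sqrt T)$ per agent with $r$ of order $T^{3/2}\log T$. For every fixed $d$, we determine the minimax regret per agent, in the worst case over the grid size, up to factors polylogarithmic in $T$. It is $\sqrt T$ for $d\le2$, even when $r=1$, and $\sqrt T+T^{2/3}r^{-1/3}$ for $d\ge3$. The lower bound holds for all strategies and is proved by embedding probabilistically checkable proofs in the costs. The upper bounds use position-dependent strategies that relay data through the agents' real-valued decisions, with no limit on precision or computation.**

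## I. Introduction

When the members of a large team can observe only their surroundings, news of a change in the environment spreads at finite speed. A small group can react quickly, but it falls out of step with its neighbors. A large group can stay coordinated, but it must act on old information. We ask how much regret this conflict forces.

Raginsky, Kiarashi and Willett [1] introduced a model for this question. They showed that agents on a chain with convex costs attain the centralized rate $O(\sqrt T)$ once the observation radius is of order $T^{3/2}\log T$, however many agents there are. Their theorem has three restrictions:

- *Radius:* it grows faster than the horizon.
- *Convexity:* it excludes, for example, a choice among incompatible operating modes.
- *Topology:* networks other than the chain are left to future work.

If convexity is kept, the other two restrictions are easy to remove. Projected subgradient descent on a cube acts coordinatewise, so Zinkevich's bound [2] gives regret $O(\sqrt T)$ with radius one on a grid of any fixed dimension. We therefore remove all three restrictions together. The answer then depends on the dimension.

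We make two contributions. (1) In dimension $d\ge3$, every strategy has regret at least $T^{2/3}r^{-1/3}$, up to logarithmic factors, on large grids. Thus the centralized rate requires a radius of nearly $\sqrt T$. (2) We give a strategy that matches this bound up to logarithmic factors. With radius one, it attains $O(\sqrt T\log^{3/2}T)$ on the planar grid and $O(\sqrt T)$ on the chain. It uses unlimited precision and computation, which the model permits.

### A. Related work

The information structure in [1] comes from Rusmevichientong and Van Roy [3], who treated a single stage with finite decision sets. Hutchcroft, Rospuskova and Tamuz [4] study single-stage coordination on general networks. In the online setting, Lee, Nedić and Raginsky [5] obtain $O(\sqrt T)$ regret for convex costs, with constants that depend on the network size. Lin *et al.* [6] bound competitive ratios for strongly convex costs with predictions. Raginsky and Nedić [7] allow discrete pairwise costs, but add a relative-entropy term to the objective and assume a high-temperature condition. For the present model, we know of no earlier lower bound of larger order than $\sqrt T$. Nor do we know of an upper bound near $\sqrt T$, uniform in the network size, for nonconvex costs on the planar grid.

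Holding a random sign fixed until news of it arrives is a standard way to exploit delay [8]. Wan *et al.* [9] use it for consensus problems, where each agent is charged for the costs of distant agents. Here each cost involves only two neighbors, who learn it after one round. The difficulty is to prevent them from profiting from this knowledge. We do so using linear-size codes [10], short proofs of proximity [11], [12], and three-dimensional wiring in the manner of Kolmogorov and Barzdin [13]. Related geometric constructions appear in the theory of local codes [14].

Our strategy builds on mirror descent [15], sums of marginal entropies [16], multiscale entropies [17], and the coupling of successive random decisions [18]. The new step is to nest these in space and time, so that an entropy term on the boundary of each block pays for its disagreement with the rest of the team.

### B. Notation

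We write $[k]=\{1,\dots,k\}$ and $\log=\log_2$. Relative entropy, in nats, is $\mathrm{KL}(Q\|P)$, and $\langle P,F\rangle$ is the mean of $F$ under $P$. Unless stated otherwise, constants in $O(\cdot)$ depend only on $d$. A maximum over the empty set is zero.

## II. The model

The agents are the $n=N^d$ points of $V=\{0,\dots,N-1\}^d$, where $N\ge2$. Edges join nearest neighbors, and distances are graph distances. An edge $e=(v,v+\mathbf e_i)$ is *owned* by its lower endpoint $v$. Agent $v$ chooses $u_v\in[0,1]$, and $u_e$ denotes the pair of decisions on $e$. The cost in round $t\in[T]$ is

$$f_t(u)=\frac1n\sum_e f_{e,t}(u_e),$$

where each $f_{e,t}:[0,1]^2\to\mathbb R$ is 1-Lipschitz in the Euclidean norm. A Lipschitz regularizer, as in [1], can be absorbed into these costs by rescaling.

Nature fixes $f^T=(f_1,\dots,f_T)$ in advance. In each round, agent $v$ generates an independent Uniform$[0,1]$ variable $W_{v,t}$ and makes a decision $U_{v,t}$. The agents know $d,N,T$, the radius $r$, and their own positions.

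**Definition 1.** *Under the $r$-local information structure $\mathbf I^r$, the decision $U_{v,t}$ is a function of $U_{v',\tau}$, $W_{v',\tau}$ and the costs $f_{e,\tau}$ on edges owned by $v'$, for all $\tau<t$ and all $v'$ within distance $r$ of $v$.*

For $d=1$ this is the information structure of [1]. The expected regret of a strategy $\gamma$ is

$$\bar R_T(\gamma,f^T)=\mathbb E\sum_{t=1}^Tf_t(U_t)-\min_{u\in[0,1]^V}\sum_{t=1}^Tf_t(u).$$

Say that a cost or random variable belonging to $v'$ in round $\tau$ *reaches* $v$ by round $t$ if $\tau<t$ and $\operatorname{dist}(v,v')\le r(t-\tau)$. Put $m=\lceil\log T\rceil$ and $\mathsf A=\{0,2^{-m},\dots,1-2^{-m}\}$.

**Lemma 1.** *(a) Under any strategy, $U_{v,t}$ is a function of the variables $W$ and of the costs that reach $v$ by round $t$.*

*(b) Suppose each $\tilde U_{v,t}\in\mathsf A$ is a function of the random variables, and of the restrictions to $\mathsf A^2$ of the costs, that reach $v$ by round $t$. Then some strategy satisfies $|U_{v,t}-\tilde U_{v,t}|\le1/T$ for all $v,t$.*

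*Proof.* Part (a) follows by induction on $t$. For (b), the relevant data form a finite list of reals. Encode the list as $\xi\in[0,1)$ by a Borel injection, and play $\tilde U_{v,t}+2^{-m}\xi$. Anything that reaches $v$ by round $t+1$ is either observed directly or is on the round-$t$ list of an agent within distance $r$. By induction, every agent can form its list. □

## III. Problem formulation and main result

As in [1], we seek guarantees that do not depend on the number of agents. Define

$$R_d(T,r)=\sup_{N\ge2}\ \inf_\gamma\ \sup_{f^T}\ \bar R_T(\gamma,f^T),$$

where the infimum is over strategies under $\mathbf I^r$.

**Theorem 1.** *There are an absolute constant $\alpha$ and constants $c_1,c_2>0$ depending only on $d$ such that, for all integers $T\ge2$ and $r\ge1$, we have $R_d(T,r)\ge c_1\sqrt T$ and*

$$R_1(T,r)\le c_2\sqrt T,\qquad R_2(T,r)\le c_2\sqrt T\left(1+\sqrt{\frac{\log^3T}{r}}\right),$$

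$$\frac{c_1T^{2/3}}{r^{1/3}\log^\alpha T}\ \le\ R_d(T,r)\ \le\ c_2\left(\sqrt T+\frac{T^{2/3}}{r^{1/3}}\right)\qquad(d\ge3).$$

Thus regret $O(\sqrt T)$ is attainable with radius $1$ on the chain and with radius $\lceil\log^3T\rceil$ in the plane. In three or more dimensions, radius $\lceil\sqrt T\rceil$ suffices and radius $\Omega(\sqrt T/\log^{3\alpha}T)$ is necessary.

The lower bound uses the information structure only through Lemma 1(a). It therefore remains true if the agents share all their randomness and send arbitrary messages over distance $r$ in each round. Unlike the strategy of [1], ours is not translation-invariant, and we do not claim that it is computationally efficient. The exact logarithmic factors for $d\ge2$ remain open.

Section IV develops the strategy, Section V constructs the hard costs, and Section VI deduces the theorem.

## IV. The proposed solution

The agents are grouped into nested blocks. Each block periodically receives a probability law and a sample from its parent, and adapts both to its own more recent observations.

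The parameters are $J\ge1$, side lengths $1=\ell_0,\ell_1,\dots,\ell_J$, and period lengths $D_0,\dots,D_J$. Both sequences consist of positive integers, each dividing the next. We require

$$\sum_{j=0}^J\frac{d\,\ell_j}{rD_j}\le\frac12.\tag{1}$$

*Blocks.* A block of level $0$ is a single edge. For $j\ge1$, a block of level $j$ is the set of edges owned by the agents in a cube $\ell_jz+\{0,\dots,\ell_j-1\}^d$, $z\in\mathbb Z^d$, provided this set is nonempty. Blocks of different levels are regarded as distinct. They form a forest under inclusion, and $B'\preceq B$ means that $B'$ is $B$ or a descendant of $B$.

Let $V(B)$ be the set of endpoints of edges in $B$. At level $j$ its diameter is at most $d\ell_j$. At level $0$, put $\partial B=V(B)$. At higher levels, let $\partial B$ consist of the agents in $V(B)$ that also touch an edge outside $B$. Then

$$\frac1n\sum_{B\text{ of level }j}|\partial B|^p=O\big(\ell_j^{\,p(d-1)-d}\big),\qquad p=1,2.\tag{2}$$

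Indeed, if $\ell_j<N$, there are $O(n/\ell_j^d)$ blocks, each with $|\partial B|\le2d\ell_j^{d-1}$. Otherwise there is one block, and its boundary is empty.

*Schedule.* Given an offset $s$, the *$j$-periods* are the nonempty intersections of $[T]$ with the intervals $s+iD_j+\{0,\dots,D_j-1\}$, $i\in\mathbb Z$. The only $(J+1)$-period is $[T]$. Put $\Delta_j=\lfloor d\ell_j/r\rfloor$, and call round $t$ *ready* if $(t-s)\bmod D_j\ge\Delta_j$ for all $j\le J$.

By (1), each round is ready for at least half of the offsets modulo $D_J$. We can therefore choose offsets successively, each making at least half of the still unassigned rounds ready. This partitions $[T]$ into sets $S_1,S_2,\dots$, each ready for its own offset, with $|S_i|\le2^{1-i}T$. In particular,

$$\sum_i\sqrt{|S_i|}=O(\sqrt T).\tag{3}$$

A separate copy of the procedure below handles each set. Fix one set $S$ and its offset. For a block $B$ and an interval $I$, put $F_{B,I}=\sum_{t\in I\cap S}\sum_{e\in B}f_{e,t}$.

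*Divergences.* Let $P$ be a law on $\mathsf A^{V(B)}$ and let $Z\subseteq V(B)$. Write $P_Z^{(k)}$ for the joint law of the first $k$ binary digits of all coordinates in $Z$. With positive weights $\beta_0,\dots,\beta_{J-1}$ to be chosen, define

$$\Lambda_Z(Q\|P)=\sum_{k=1}^m2^{-k}\,\mathrm{KL}\big(Q_Z^{(k)}\big\|P_Z^{(k)}\big),\qquad \Psi_B(Q\|P)=\sum_{j<J}\ \sum_{\substack{B'\preceq B\\ \text{of level }j}}\beta_j\Lambda_{\partial B'}(Q\|P).$$

Call $P$ *positive* if all its marginals appearing in $\Psi_B$ have full support.

> **Nested Mirror Descent, $\mathrm{NMD}(B,I,P,X)$**
>
> Input: a block $B$ of level $j$, a $(j+1)$-period $I$, a positive law $P$, and a sample $X\sim P$.
>
> Split $I$ into $j$-periods $I_1,I_2,\dots$ and set $(P_1,X_1)=(P,X)$. For each $i$ in turn:
>
> 1. Set $Y_t^B=X_i$ for $t\in I_i$.
> 2. For each child $B'$, run $\mathrm{NMD}(B',I_i,P_i|_{V(B')},X_i|_{V(B')})$.
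> 3. Let $P_{i+1}$ be the minimizer of $\langle Q,F_{B,I_i}\rangle+\Psi_B(Q\|P_i)$ over laws $Q$, taking the one of least Euclidean norm if there are several.
> 4. Draw $X_{i+1}\sim P_{i+1}$ given $X_i$, using the coupling of Lemma A.1 with $Z=\partial B$.

Each block of level $J$ starts with $I=[T]$ and the uniform law. Every agent $v$ fixes an incident edge $e(v)$. Its intended decision in round $t\in S$ is $\tilde U_{v,t}=Y_t^{e(v)}(v)$. All the laws are nonrandom, and they remain positive by Lemma A.2.

### A. Analysis of NMD performance

**Theorem 2.** *Under (1), there is a strategy under $\mathbf I^r$ whose expected regret, for every $f^T$, is*

$$O\left(\sqrt T\,\sum_{j<J}\ell_j^{(d-3)/2}\frac{D_{j+1}}{\sqrt{D_j}}+\frac T{\ell_J}+\frac{\ell_J}r\right).$$

When $D_j$ and $D_{j+1}$ are of order $\ell_j/r$, level $j$ contributes $\sqrt{T\ell_j^{d-2}/r}$. This explains why two is the critical dimension.

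*Proof. Step 1: implementation.* Generate all samples within a top-level block from $W_{v',1}$, for one designated agent $v'$ of that block. This variable reaches the whole block by round $\Delta_J+2$. Before that round, the agents use the intended decision $0$, at an extra cost of $O(1+\ell_J/r)$.

Let $t\in S$, and let $B$ be the block of level $j$ containing $e(v)$. Its current law and sample are determined by those of its parent (if any), by $W_{v',1}$, and by the costs on $B$ in rounds $\tau$ preceding the current $j$-period. Since $t$ is ready, $t-\tau\ge\Delta_j+1>d\ell_j/r$. All these costs have therefore reached $v$. Working down from level $J$, agent $v$ can compute $\tilde U_{v,t}$, so Lemma 1(b) applies. Its perturbations cost $O(1)$ in total, as does rounding the comparator to a point $u\in\mathsf A^V$.

*Step 2: disagreement.* For a block $B$ with parent $B^+$, put

$$\delta_{B,t}=\max_{v\in\partial B}|Y_t^B(v)-Y_t^{B^+}(v)|.$$

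At level $J$, put $\delta_{B,t}=1$.

Let $e$ be incident to $v$. Every block containing exactly one of $e$ and $e(v)$ has $v$ on its boundary. Following the path between these two edges in the forest gives

$$|Y_t^e(v)-\tilde U_{v,t}|\le\sum_{B:\,v\in\partial B}\delta_{B,t}.$$

If there is no such path, the right side is at least $1$, so the inequality still holds. The Lipschitz condition now yields

$$nf_t(\tilde U_t)\le\sum_ef_{e,t}(Y_t^e)+2d\sum_B|\partial B|\,\delta_{B,t}.\tag{4}$$

*Step 3: induction over levels.* For a call $\mathrm{NMD}(B,I,P,X)$, define

$$\operatorname{Cost}(B,I)=\mathbb E\sum_{t\in I\cap S}\Big[\sum_{e\in B}f_{e,t}(Y_t^e)+2d\sum_{B'\preceq B}|\partial B'|\,\delta_{B',t}\Big].$$

Put $\omega_B=4d^2|\partial B|^2D_{j+1}^2/(D_j\beta_j)$ at level $j<J$, and $\omega_B=2d|\partial B|$ at level $J$. We claim that, for every law $Q$,

$$\operatorname{Cost}(B,I)\le\langle Q,F_{B,I}\rangle+\Psi_B(Q\|P)+|I\cap S|\sum_{B'\preceq B}\omega_{B'}.\tag{5}$$

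Write $\theta=|I\cap S|$. Lemma A.2 and telescoping give

$$G:=\sum_i\big[\langle P_{i+1},F_{B,I_i}\rangle+\Psi_B(P_{i+1}\|P_i)\big]\le\langle Q,F_{B,I}\rangle+\Psi_B(Q\|P).\tag{6}$$

Suppose first that $j<J$, and put $\lambda_i=\Lambda_{\partial B}(P_{i+1}\|P_i)$. Throughout $I$, the parent's sample restricts to $X_1$. Lemma A.1 therefore gives

$$\mathbb E\,\delta_{B,t}\le\sum_i\sqrt{2\lambda_i}\qquad(t\in I).\tag{7}$$

If $j\ge1$, apply (5) to each child on $I_i$, taking the restriction of $P_{i+1}$ as comparator. The children's divergences add up to $\Psi_B$ less its own boundary term. Hence the children's total cost is at most

$$G-\beta_j\sum_i\lambda_i+\theta\sum_{B'\prec B}\omega_{B'}.$$

If $j=0$, the Lipschitz condition and Lemma A.1 give $\langle P_i-P_{i+1},F_{B,I_i}\rangle\le2\theta\sqrt{\lambda_i}$. The expected cost on the edge is therefore at most

$$G-\beta_0\sum_i\lambda_i+2\theta\sum_i\sqrt{\lambda_i}.$$

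Now add the disagreement term of $B$ itself, using (7). Since $|\partial B|=2$ at level $0$, in both cases

$$\operatorname{Cost}(B,I)\le G+\theta\sum_{B'\prec B}\omega_{B'}+\sum_i\big(4d|\partial B|\theta\sqrt{\lambda_i}-\beta_j\lambda_i\big).$$

Each term of the last sum is at most $4d^2|\partial B|^2\theta^2/\beta_j$. There are at most $D_{j+1}/D_j$ terms, and $\theta\le D_{j+1}$. So this sum is at most $\theta\omega_B$, and (6) gives (5).

If $j=J$, the children's divergences add up to $\Psi_B$ exactly, and the disagreement term of $B$ equals $\theta\omega_B$. Again (5) follows.

*Step 4: tuning.* Apply (5) to every top-level block, with $Q$ the point mass at the restriction of $u$. For uniform $P$ we have $\Lambda_Z(Q\|P)\le|Z|\sum_kk2^{-k}\le2|Z|$. By (2) and (4),

$$\mathbb E\sum_{t\in S}\big[f_t(\tilde U_t)-f_t(u)\big]\le O\left(\sum_{j<J}\Big[\frac{\beta_j}{\ell_j}+\frac{|S|\,\ell_j^{d-2}D_{j+1}^2}{D_j\beta_j}\Big]+\frac{|S|}{\ell_J}\right).$$

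Choose $\beta_j=D_{j+1}\sqrt{|S|\ell_j^{d-1}/D_j}$ and sum over the sets $S$ using (3). □

## V. The hard instance: construction and analysis

We construct $\ell^2$ rewards in a three-dimensional box of side roughly $\ell$. A single configuration can earn about $\ell^2$ from each of them, for most choices of their signs. Yet each reward is determined by distant agents, up to an error that a fixed penalty cancels. The agents who observe a reward therefore gain nothing by reacting to it.

**Theorem 3.** *Let $\ell=2^L$ with $L\ge2$. There are an integer $K\ge2$ and a number $M>0$, both at most $L^{O(1)}$, with the following property. Let $\Pi$ be the $K\ell\times K\ell\times3K\ell$ grid, with horizontal layers numbered from $0$, and let $\Sigma=\{0,1\}^3$. There are functions $\varphi,g_w,h_w:\Sigma^\Pi\to\mathbb R$, for $w$ in a set $\mathcal W$ of size $\ell^2$, such that:*

*(a) $\varphi$ is a sum of $\{0,1\}$-valued pairwise terms, one per edge. Each $g_w$ is a sum of $[-1,1]$-valued pairwise terms, one per edge within layers $0,\dots,K\ell-1$. Each $h_w$ depends only on layers $2K\ell,\dots,2K\ell+K-1$.*

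*(b) $|g_w(y)-h_w(y)|\le\varphi(y)$ for all $y$ and $w$.*

*(c) For independent uniform signs $\sigma_w$,*

$$\mathbb E\min_y\sum_{w\in\mathcal W}\big[\varphi(y)-\sigma_wg_w(y)\big]\le-\ell^4/M.$$

The proof occupies the rest of this section.

### A. Walsh tables

Let $\Omega=\{0,\dots,\ell-1\}^3$ and $\mathcal W=\{0,\dots,\ell-1\}^2$. For $x\in\Omega$, put

$$\chi_w(x)=(-1)^{w_1\cdot x_1+w_2\cdot x_2},$$

where the dot is the inner product of binary expansions. Let $H$ be the power of two with $4L\ell\le H<8L\ell$.

Consider a dyadic subcube $C$ of $\Omega$, with side $\rho$ and lowest corner $o_C$. On $C$ we have $\chi_w=\chi_w(o_C)\chi_{w\bmod\rho}$. A *table* for $C$ is an array of integers $a_C(w)\in[-H\rho^2,H\rho^2]$, indexed by $w\in\{0,\dots,\rho-1\}^2$. Extend it to $\mathcal W$ by

$$a_C(w)=\chi_w(o_C)\,a_C(w\bmod\rho).$$

The tables of $C$ and its eight children $C'$ are *consistent* if

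$$a_C(w)=\sum_{C'}a_{C'}(w)\qquad\text{for all }w\in\mathcal W.\tag{8}$$

Passing from $w\bmod\rho$ to $w$ multiplies both sides by $\chi_w(o_C)$. Thus (8) amounts to $\rho^2$ equations.

Call $z:\Omega\to\mathbb Z$ *flat* if the sums $z_C(w)=\sum_{x\in C}\chi_w(x)z(x)$ satisfy $|z_C(w)|<H\rho^2$ for all $C$ and $w$. These sums then form consistent tables.

**Lemma 2.** *The field $z=\sum_w\sigma_w\chi_w$ satisfies $z_\Omega(w)=\ell^3\sigma_w$, and it is flat with probability at least $1/2$.*

*Proof.* By orthogonality, $z_C(w)$ equals $\rho^3$ times a signed sum of the $(\ell/\rho)^2$ variables $\sigma_{w'}$ with $w'\equiv w\pmod\rho$. For $C=\Omega$ this is $\ell^3\sigma_w$. Hoeffding's inequality gives

$$\Pr\{|z_C(w)|\ge H\rho^2\}\le2e^{-H^2/(2\ell^2)}\le2e^{-8L^2}.$$

There are $\sum_\rho(\ell/\rho)^3\rho^2\le2\ell^3$ table entries, and $4\ell^3e^{-8L^2}<1/2$. □

### B. Enforcing consistency

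We use Spielman's codes [10]. For an absolute constant $c_0$ and every $k$, they encode $k$ bits into at most $c_0k$ bits, with minimum distance at least $k/c_0$, by a circuit of size $O(k)$. We may assume that each codeword begins with its message.

Give each dyadic cube $C$ a *register* of Boolean variables, intended to hold the codeword of its table. All table entries are written with the same number $b=O(L)$ of bits. For an arbitrary assignment, define $a_C$ to be the table whose codeword is nearest to the register, with a fixed rule for ties.

Also give each $x\in\Omega$ a set of $\log(2H)$ *display bits*. Read as the binary expansion of $z(x)+H$, they define an integer $z(x)\in[-H,H-1]$.

Each cube has a *test*, which is a list of constraints on at most three variables each. A test may use its own auxiliary variables.

- For a unit cube $\{x\}$, take a circuit of size $O(L)$ checking that the register encodes $z(x)$. The test consists of its gate equations and the requirement that it accept.
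- For side $\rho\ge2$, take a circuit of size $O(L\rho^2)$ checking that the registers of $C$ and its children encode consistent tables. It reads and re-encodes the nine messages, checks their ranges, and checks (8). The test is given by Lemma A.3 with $\varepsilon=1/(25c_0^2)$.

The test of $C$ has at most $L^{O(1)}\rho^2$ variables and constraints. Every variable occurs in at most $L^{O(1)}$ constraints. Every flat field is displayed by an assignment that satisfies all the tests.

**Lemma 3.** *Put $A=6/\varepsilon$. If an assignment violates $\nu$ constraints, then $|z_\Omega(w)-a_\Omega(w)|\le AH\nu$ for every $w$.*

*Proof.* Let $\nu_C$ count the violations in the test of $C$. Suppose $\rho\ge2$. The nine registers have total length $k$ with $\rho^2\le k\le3c_0b\rho^2$. Each of their codes has distance at least $b\rho^2/(4c_0)>2\varepsilon k$.

If $\nu_C<\varepsilon k/2$, Lemma A.3 shows that the registers are within distance $\varepsilon k$ of the codewords of consistent tables. These must be the decoded tables, so (8) holds. Otherwise $\nu_C\ge\varepsilon\rho^2/2$, while the two sides of (8) differ by at most $H\rho^2+8H(\rho/2)^2=3H\rho^2$. In either case,

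$$\Big|a_C(w)-\sum_{C'}a_{C'}(w)\Big|\le AH\nu_C.$$

For a unit cube, $|a_{\{x\}}(w)-\chi_w(x)z(x)|\le2H\nu_{\{x\}}$. Summed over all cubes, the signed differences telescope to $a_\Omega(w)-z_\Omega(w)$. □

### C. Embedding in the grid

*Wiring.* Consider an $\ell\times\ell\times3\ell$ array of *cells*, whose lowest third is $\Omega$. Place the display bits of $x$ in cell $x$. Spread the register, auxiliary variables and constraints of each cube $C$ evenly over its bottom face. The one exception is the register of $\Omega$, which is spread evenly over the cells at height $2\ell$.

Each constraint in the test of $C$ needs a wire from each of its variables. At most $\kappa=L^{O(1)}$ ends of these wires lie in any vertical column. Say that two of these wires conflict if their starting points have the same second coordinate, or their end points have the same first coordinate. Each wire conflicts with fewer than $2\kappa\rho$ others, so $2\kappa\rho$ colors suffice to separate conflicting wires.

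Assign $2\kappa$ colors to each of the $\rho$ heights in $C$. Route each wire vertically to the height of its color, then along the first axis, then along the second, and finally vertically to its end. Each axis-parallel line carries at most $2\kappa$ segments. A cell meets the wires of at most $L+1$ cubes.

Replace each wire by a chain of new variables, one per visited cell. Link them to each other and to the source variable by equality constraints, and let the original constraint read the last one. Every violation in the old system forces a distinct violation in the new one, and satisfying assignments extend.

Every constraint now either lies in one cell or equates variables in adjacent cells. For some $2\le K\le L^{O(1)}$, each cell holds at most $K$ variables and is touched by at most $K$ constraints. Pad each cell to exactly $K$ variables.

*Three bits per agent.* Replace each cell by a cube $[K]^3$ of agents. The three bits of agent $(i_1,i_2,i_3)$ are intended to copy variables $i_1,i_2,i_3$ of the cell. Define the value of variable $i$ to be the first bit of agent $(i,i,i)$. Impose the following checks:

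1. Along an edge in direction $s$ inside a cell, the two bits with index other than $s$ do not change.
2. The three bits of agent $(i,i,i)$ agree.
3. A constraint on variables $i_1,i_2,i_3$ of one cell holds for the bits of agent $(i_1,i_2,i_3)$. Indices are repeated if there are fewer than three variables.
4. An equality between variables $i$ and $i'$ of adjacent cells holds on the edge crossing their common face at transverse coordinates $(i,i')$. The endpoints of this edge hold the required copies.

Attach each single-agent check to an incident edge inside the cell. Let $\varphi$ count the edges with a failed check. A satisfying assignment gives a configuration with $\varphi=0$.

If no edge touching a cell fails, all copies in that cell are correct. Every violated constraint therefore touches a cell that is touched by a failed edge. Each edge touches at most two cells, so

$$\nu\le2K\varphi.\tag{9}$$

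*Proof of Theorem 3.* Define

$$g_w=\frac{z_\Omega(w)}{2AHK},\qquad h_w=\frac{a_\Omega(w)}{2AHK}.$$

Each $z(x)$ is a sum of functions of single display bits. Each of these is bounded by $H$, once the constant $-H$ is included in the term of the top bit. Thus $g_w$ is a sum of single-agent terms bounded by $1/2$, at most one per agent. Attach each term to an incident edge inside its cell. Since $h_w$ depends only on the register of $\Omega$, this proves (a).

Lemma 3 and (9) give (b).

The zero field is flat, so the minimum in (c) is never positive. By Lemma 2, with probability at least $1/2$ it is at most $-\ell^5/(2AHK)\le-\ell^4/(16ALK)$. This proves (c) with $M=32ALK$. □

## VI. Proof of Theorem 1

### A. Upper bounds

We apply Theorem 2. Each of the following choices satisfies (1).

For $d\le2$, take $\ell_j=2^j$ and $J=\lceil\frac12\log T\rceil$. Then $T/\ell_J+\ell_J/r=O(\sqrt T)$.

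If $d=1$, take $D_j=6\cdot3^j$. The sum in Theorem 2 is $O\big(\sum_j(\sqrt3/2)^j\big)=O(1)$.

If $d=2$, let $D_j$ be the least element of $\{1,2,4,\dots\}$ that is at least $4(J+1)2^j/r$. Then $D_{j+1}\le2D_j$ and $D_j\le1+8(J+1)2^j/r$. The sum is

$$O\Big(\sum_{j<J}\sqrt{D_j/2^j}\Big)=O\big(1+J^{3/2}/\sqrt r\big).$$

For $d\ge3$, take $J=1$, $\ell_1=\lceil(Tr)^{1/3}\rceil$ and $D_0=D_1=\lceil4d\ell_1/r\rceil$. The regret is

$$O\big(\sqrt{TD_0}+T/\ell_1+\ell_1/r\big)=O\big(\sqrt T+T^{2/3}r^{-1/3}\big).$$

### B. The centralized lower bound

Let $f_{e,t}(x,x')=\sigma_tx$ on every edge, with independent uniform signs $\sigma_t$. Every strategy has expected cost zero. There are at least $n/2$ edges, so the best fixed decision has expected cost at most $\frac12\mathbb E\min\{0,\sum_t\sigma_t\}=-\Omega(\sqrt T)$. Hence $R_d(T,r)\ge c_1\sqrt T$.

### C. The lower bound for $d\ge3$

If $r>\sqrt T$ or $T<512$, the preceding bound suffices. Otherwise, let $\ell$ be the largest power of two not exceeding $(Tr)^{1/3}/2$, and put $D=\lceil\ell/r\rceil$. Then $4\le\ell\le\sqrt T/2$ and

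$$\ell^2D\le\ell^3/r+\ell^2\le T.$$

Take any $N\ge3K\ell$, with $K$ from Theorem 3. Pack the grid periodically with copies of $\Pi$, using the same packing in every three-dimensional slice when $d>3$. There are at least $n/(24K^3\ell^3)$ copies. Edges that lie in no copy always have cost zero.

Divide the first $\ell^2D$ rounds into phases of length $D$, one for each $w\in\mathcal W$. All later costs are zero. Draw the signs $\sigma_w$ in advance. During phase $w$, give every copy the edge costs of $(\varphi-\sigma_wg_w)/30$.

To define these costs on $[0,1]^2$, identify $\Sigma$ with $\{0,\frac17,\dots,1\}$ and interpolate bilinearly. Before division by $30$, the values lie in $[-1,2]$, so the Lipschitz constant is at most $21\sqrt2<30$. The costs are therefore admissible. The interpolated cost of $u$ equals the expected cost of $\hat u$, where $\hat u$ rounds each coordinate independently and without bias to a neighboring point of $\Sigma$.

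Consider one copy during phase $w$. By Theorem 3(b), its cost at $u$ is at least

$$-\frac{\sigma_w}{30}\,\bar h_w(u),\qquad\text{where }\bar h_w(u)=\mathbb E\,h_w(\hat u).$$

By Theorem 3(a), the agents on which $\bar h_w$ depends are at distance at least $K(\ell-1)+1\ge\ell$ from every edge, in any copy, whose cost involves $\sigma_w$. This sign first appears in phase $w$, and $r(D-1)<\ell$. By Lemma 1(a), $\bar h_w(U_t)$ is independent of $\sigma_w$ throughout the phase. The team's expected total cost is therefore nonnegative.

By Theorem 3(c), the expected cost of the best fixed decision is at most

$$-\frac1{24K^3\ell^3}\cdot\frac D{30}\cdot\frac{\ell^4}M\ \le\ -\frac{\ell^2}{720K^3Mr}.$$

Finally, $\ell>(Tr)^{1/3}/4$ and $K^3M\le\log^\alpha T$ for an absolute constant $\alpha$. For every strategy, some choice of signs thus forces regret at least $c_1T^{2/3}r^{-1/3}/\log^\alpha T$. □

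## APPENDIX

The three lemmas below adapt standard tools to the forms used above.

**Lemma A.1.** *Any two laws $P,Q$ on $\mathsf A^{V(B)}$ have, for each $Z\subseteq V(B)$, a coupling $(X,X')$ with*

$$\mathbb E\max_{v\in Z}|X_v-X'_v|\le\sqrt{2\Lambda_Z(Q\|P)}.$$

*Proof.* For $k=m,m-1,\dots,0$, group configurations by their first $k$ digits on $Z$. Within each group, match as much of the still unmatched $P$-mass and $Q$-mass as possible. The partitions are nested, so after stage $k$ the mass matched within a group $E$ is $\min\{P(E),Q(E)\}$.

The probability $p_k$ of a disagreement in the first $k$ digits is therefore the total variation distance between $P_Z^{(k)}$ and $Q_Z^{(k)}$. The expectation in the lemma is at most $\sum_k2^{1-k}p_k$. Pinsker's inequality gives $p_k^2\le\frac12\mathrm{KL}(Q_Z^{(k)}\|P_Z^{(k)})$, and Cauchy–Schwarz completes the proof. □

**Lemma A.2.** *Let $P$ be positive, and let $P'$ minimize $\langle\cdot,F\rangle+\Psi_B(\cdot\|P)$. Then $P'$ is positive and, for every law $Q$,*

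$$\langle P',F\rangle+\Psi_B(P'\|P)\le\langle Q,F\rangle+\Psi_B(Q\|P)-\Psi_B(Q\|P').$$

*Proof.* A minimizer exists by compactness. Suppose a relevant marginal of $P'$ had a zero entry. Moving to $P'+\eta(P-P')$ would then change the objective by $c\eta\ln\eta+O(\eta)$ for some $c>0$. This is negative for small $\eta$, so $P'$ is positive.

Now $\Psi_B$ is the Bregman divergence of a weighted sum $\Phi$ of negative marginal entropies, and $\Phi$ is differentiable at positive laws. The optimality condition $\langle Q-P',F+\nabla\Phi(P')-\nabla\Phi(P)\rangle\ge0$ rearranges to the claim. □

The last lemma rests on the following theorem of Dinur [12, Corollary 8.4], which builds on Ben-Sasson and Sudan [11]. See also [19, Lemma 2.9] for this formulation.

*For every $\varepsilon>0$ there is $q$ with the following property. Every Boolean circuit with $k$ inputs and size $s\ge\max\{k,4\}$ has a randomized verifier that reads at most $q$ bits from the input and from a proof of length $s\log^{O(1)}s$. An accepted input has a proof that the verifier always accepts. An input at Hamming distance more than $\varepsilon k$ from all accepted inputs is rejected with probability at least $1/2$, whatever the proof.*

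**Lemma A.3.** *Fix $\varepsilon\in(0,1)$. For every such circuit, there is a list of constraints on its inputs and on auxiliary bits with the following properties. The implied constants depend only on $\varepsilon$.*

*(i) There are at most $s\log^{O(1)}s$ variables and constraints. Each constraint involves at most three variables, and each variable occurs $O(1)$ times.*

*(ii) Every accepted input extends to a satisfying assignment.*

*(iii) If an assignment violates fewer than $\varepsilon k/2$ constraints, its input is within distance $\varepsilon k$ of an accepted input.*

*Proof.* Take the verifier for $\varepsilon/2$, and let $k'$ be the combined length of input and proof. Call an input *far* if its distance from all accepted inputs exceeds $\varepsilon k/2$. Sample $16k'$ independent settings of the verifier's coins. Each gives a constraint on at most $2^q$ bits.

For a fixed far input and a fixed proof, Hoeffding's inequality shows that fewer than $4k'$ constraints fail with probability at most $e^{-2k'}$. There are at most $2^{k'}$ such pairs. For some sample, therefore, every assignment with a far input violates at least $k$ constraints. Replace each constraint by the gate equations and acceptance condition of a constant-size circuit. This preserves the property and reduces the arity to three.

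We bound the number of occurrences by the expander replacement of Papadimitriou and Yannakakis [20]. Give every occurrence of a variable its own copy. Join the variable and its copies by equality constraints along a bounded-degree multigraph in which every set of at most half the vertices has at least as many outgoing edges as vertices. Properties (i) and (ii) hold.

Suppose an assignment violates $\nu<\varepsilon k/2$ constraints. At most $\nu$ variables differ from the majority value in their group. The majority values therefore violate at most $2\nu<k$ constraints of the previous list, so their input is not far. The actual input differs from it in at most $\nu$ places, which proves (iii). □

## REFERENCES

[1] M. Raginsky, N. Kiarashi, and R. Willett, "Decentralized online convex programming with local information," in *Proc. American Control Conf.*, 2011.

[2] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. ICML*, 2003.

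[3] P. Rusmevichientong and B. Van Roy, "Decentralized decision-making in a large team with local information," *Games and Economic Behavior*, vol. 43, no. 2, 2003.

[4] T. Hutchcroft, O. Rospuskova, and O. Tamuz, "Local coordination and the geometry of social networks," arXiv:2602.12571, 2026.

[5] S. Lee, A. Nedić, and M. Raginsky, "Coordinate dual averaging for decentralized online optimization with nonseparable global objectives," arXiv:1508.07933, 2015.

[6] Y. Lin, J. Gan, G. Qu, Y. Kanoria, and A. Wierman, "Decentralized online convex optimization in networked systems," arXiv:2207.05950, 2022.

[7] M. Raginsky and A. Nedić, "Online discrete optimization in social networks in the presence of Knightian uncertainty," arXiv:1307.0473, 2013.

[8] M. J. Weinberger and E. Ordentlich, "On delayed prediction of individual sequences," *IEEE Trans. Inform. Theory*, vol. 48, no. 7, 2002.

[9] Y. Wan *et al.*, "Optimal and efficient algorithms for decentralized online convex optimization," arXiv:2402.09173, 2024.

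[10] D. A. Spielman, "Linear-time encodable and decodable error-correcting codes," *IEEE Trans. Inform. Theory*, vol. 42, no. 6, 1996.

[11] E. Ben-Sasson and M. Sudan, "Short PCPs with polylog query complexity," *SIAM J. Comput.*, vol. 38, no. 2, 2008.

[12] I. Dinur, "The PCP theorem by gap amplification," *J. ACM*, vol. 54, no. 3, 2007.

[13] A. N. Kolmogorov and Ya. M. Barzdin, "On the realization of networks in three-dimensional space," *Problemy Kibernetiki*, vol. 19, 1967.

[14] T.-C. Lin, A. Wills, and M.-H. Hsieh, "Geometrically local quantum and classical codes from subdivision," arXiv:2309.16104, 2023.

[15] A. Beck and M. Teboulle, "Mirror descent and nonlinear projected subgradient methods for convex optimization," *Oper. Res. Lett.*, vol. 31, no. 3, 2003.

[16] W. M. Koolen, M. K. Warmuth, and J. Kivinen, "Hedging structured concepts," in *Proc. COLT*, 2010.

[17] S. Bubeck, M. B. Cohen, J. R. Lee, Y. T. Lee, and A. Mądry, "$k$-server via multiscale entropic regularization," in *Proc. STOC*, 2018.

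[18] A. Kalai and S. Vempala, "Efficient algorithms for online decision problems," *J. Comput. System Sci.*, vol. 71, no. 3, 2005.

[19] O. Ben-Eliezer, E. Fischer, A. Levi, and R. D. Rothblum, "Hard properties with (very) short PCPPs and their applications," arXiv:1909.03255, 2019.

[20] C. H. Papadimitriou and M. Yannakakis, "Optimization, approximation, and complexity classes," *J. Comput. System Sci.*, vol. 43, no. 3, 1991.
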